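\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\renewcommand{\Pr}{{\mathbb{P}}}
\newcommand{\Ex}{{\mathbb{E}}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tA}{{\widetilde A}}
\newcommand{\tB}{{\widetilde B}}
\newcommand{\J}{{\mathbf{J}}}
\newcommand{\id}{{\mathrm{id}}}
\newcommand{\ErdosRenyi}{{Erd{\H o}s-R{\'e}nyi}}
\newcommand{\CER}{{\mathrm{CorrER}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A Short Proof of Exact Recovery for\\ Noisy Induced Subgraph Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Locating a noisy copy of a template graph inside a much larger network is a basic task in network analysis.
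Sussman, Park, Priebe and Lyzinski showed that, in a heterogeneous correlated \ErdosRenyi{} model, graph matching with centered padding finds the copy exactly, even when the network is nearly exponentially larger than the template.
We give a short proof of their theorem from first principles.
The Cauchy--Schwarz inequality reduces the problem to a single vertex pair, where what remains is the expectation of a random variable with three values.
The argument needs no concentration theorem and no decomposition into paths and cycles.
It also gives explicit constants, improves the error exponent from quadratic to linear in the lower bound on the edge probabilities, and places no restriction on the edge probabilities outside the copy.
A few more lines handle oracle padding.
\end{abstract}

\section{Introduction}

A circuit in a connectome, a group of accounts in a social network and an object in an image can each be described by a small graph that we would like to find within a large one~\cite{conte}.
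Because networks are measured with error, the small graph will rarely have an exact copy.
One searches instead for the induced subgraph that disagrees with it on the fewest vertex pairs, and the statistical question is whether this best fit is the right one.

Sussman, Park, Priebe and Lyzinski~\cite{sppl} cast this search as a graph matching problem by centering the two adjacency matrices and padding the smaller one with zeros.
Their main theorem~\cite[Theorem~3]{sppl} says that the optimal match is the true one with high probability, as long as the edge correlations exceed $1/2$ by a margin and the order of the template is large compared with the logarithm of the order of the network.
The obstacle to proving it is dependence.
The difference in score between the true match and a competitor is a sum over vertex pairs, and different terms of the sum involve the same edges.

Our goal is to show that this obstacle takes very little work to remove.
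Each vertex pair affects at most two terms of the sum: its own, and that of the pair which the competitor sends to it.
By the Cauchy--Schwarz inequality, we may therefore treat the terms as independent at the price of a square root.
A single term equals $-1$, $0$ or $1$, and its generating function is bounded in one line.
A geometric series over the competitors finishes the proof.

Section~\ref{sec:background} reviews earlier arguments and the model, and Section~\ref{sec:padding} states the results.
The two short appendices contain the complete proofs, which rely on none of the cited work.

\section{Background for Graph Matching}\label{sec:background}

We begin with notation.
Write $[n]=\{1,\dotsc,n\}$, write $\J$ and $\mathbf{0}$ for matrices of ones and of zeros, and write $\oplus$ for the direct sum.
The template has vertex set $[n_c]$ and the network has vertex set $[n]$, where $2\leq n_c\leq n$.
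A \emph{pair} is a two-element subset of $[n]$, and a \emph{core pair} is one contained in $[n_c]$.
The letters $e$ and $f$ always denote pairs, and we use them to index the off-diagonal entries of symmetric matrices.
An injection $\sigma:[n_c]\to[n]$ acts injectively on core pairs by $\sigma\{u,v\}=\{\sigma(u),\sigma(v)\}$.
The true correspondence is the inclusion $\id:[n_c]\to[n]$.

\subsection{Contrasts with Earlier Proofs}

Since the work of Pedarsani and Grossglauser~\cite{pg}, a standard route to exact recovery has been to bound the chance that one competitor does as well as the truth, and then to sum over competitors according to the number of vertices they move.
We keep this outline.
The proofs that follow it differ mainly in how they treat one competitor.

The proof in~\cite{sppl} imports a concentration inequality of Kim, Sudakov and Vu~\cite{ksv} for functions of independent Bernoulli variables.
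To apply it, the authors encode each correlated pair of edges by three independent variables, bound the mean score difference by a quadratic inequality in the edge probabilities, count the variables involved, and estimate a variance parameter from above and from below.
None of these steps is needed here.
The later multiplex theory of Pantazis et al.~\cite{multiplex} also rests on inequalities of McDiarmid type.

A second approach computes generating functions.
For homogeneous graphs of equal order, Cullina and Kiyavash~\cite{ck} condition on one graph, apply Markov's inequality to an exponential of the score difference, and evaluate the result along the cycles that a permutation induces on pairs.
R\'acz and Sridhar~\cite{rs} carry out a cycle analysis for blockmodels.
Huang, Song and Yang~\cite{hsy} treat injections in a homogeneous model, where paths occur as well as cycles.
Our argument is closest to that of~\cite{ck}, which already contains the exponential Markov step, the three-valued terms, the count of moved pairs and the closing geometric series.
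We dispense with the analysis of cycles, which is the longest part of that proof and the part most tied to homogeneity.
For noiseless templates in a homogeneous network, Shiu, Cheng and Wang~\cite{scw} recently obtained a sharp threshold, under a mild density condition, by a first moment argument restricted to typical templates.

Two further ingredients are borrowed.
Viewing one graph of the heterogeneous model as the output of a noisy channel applied to the other is explicit in Arroyo et al.~\cite{arroyo}.
Our form of the Cauchy--Schwarz inequality, Proposition~\ref{prop:cs}, is a special case of an inequality of Finner~\cite{finner}, and we include its standard proof.
Tail bounds under this kind of limited dependence are developed in~\cite{readk,prw}.
Our contribution is the observation that these elementary pieces are enough for the theorem of~\cite{sppl}, in a stronger form.

\subsection{Statistical Model}

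The model is that of~\cite{sppl}, written in terms of pairs.

\begin{definition}[Correlated \ErdosRenyi{}]\label{def:model}
Let $\Lambda_e\in[0,1]$ be given for every pair and $R_e\in[0,1]$ for every core pair.
Let $A$ and $B$ be the adjacency matrices of random simple graphs on $[n_c]$ and $[n]$.
Put $W_e=(A_e,B_e)$ if $e$ is a core pair and $W_e=B_e$ otherwise.
We write $(A,B)\sim\CER(\Lambda,R)$ if the $W_e$ are mutually independent, each $A_e$ and each $B_e$ is $\mathrm{Bernoulli}(\Lambda_e)$, and on core pairs $A_e$ and $B_e$ have correlation $R_e$, that is,
\[
\Cov(A_e,B_e)=R_e\Lambda_e(1-\Lambda_e).
\]
\end{definition}

\section{Padding Approaches}\label{sec:padding}

A padding scheme turns $A$ and $B$ into $n\times n$ matrices $\tA$ and $\tB$, which are then matched by minimizing $\|\tA-P\tB P^T\|_F$ over permutation matrices $P$.
Two schemes come with general recovery guarantees in~\cite{sppl}:
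\begin{align*}
&\text{\emph{Centered Padding}} & \tA&=(2A-\J)\oplus\mathbf{0}, & \tB&=2B-\J;\\
&\text{\emph{Oracle Padding}} & \tA&=(A-\Ex A)\oplus\mathbf{0}, & \tB&=B-\Ex B.
\end{align*}
The first $n_c$ rows of $P$ describe an injection $\sigma:[n_c]\to[n]$.
In both schemes $\tB$ has constant diagonal, so expanding the squared norm shows that the problem is to maximize the score
\[
S(\sigma)=\sum_{e\text{ core}}\tA_e\tB_{\sigma e}.
\]
For centered padding, $S(\sigma)$ is the number of agreements minus the number of disagreements between $A$ and the subgraph of $B$ selected by $\sigma$.

\subsection{Theory}

As in~\cite{sppl}, $P^*$ is the leading $n_c\times n_c$ block of an optimal $P$.
We count ties as failures, so $P^*\neq I$ denotes the event that some $\sigma\neq\id$ maximizes $S$.
The upper bounds below therefore hold however ties are broken.
All parameters may depend on $n$, and the proofs are in Appendix~\ref{app:proof}.

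The first result contains the main theorem of~\cite{sppl}.

\begin{theorem}\label{thm:center}
Let $\alpha,\epsilon\in(0,1/2)$, and let $(A,B)\sim\CER(\Lambda,R)$ with $R_e\geq 1/2+\epsilon$ and $\Lambda_e\in[\alpha,1-\alpha]$ for every core pair $e$.
Under centered padding,
\begin{equation}\label{eq:main}
\Pr[P^*\neq I]\leq 2nn_c\exp\{-\epsilon^2\alpha(n_c-2)/2\}.
\end{equation}
In particular, if $\epsilon^2\alpha n_c\geq 12\log n$, then
\begin{equation}\label{eq:clean}
\Pr[P^*\neq I]\leq 2\exp\{-\epsilon^2\alpha n_c/4\}
\leq 2\exp\{-n_c(\epsilon\alpha(1-\alpha))^2/4\}.
\end{equation}
\end{theorem}

\noindent
Theorem~3 of~\cite{sppl} assumes that $\Lambda_e\in[\alpha,1-\alpha]$ for all pairs and that $\log n=o(\epsilon^2n_c\alpha(1-\alpha)^2)$.
The latter condition implies that eventually $\epsilon^2\alpha n_c\geq12\log n$, even if $\alpha$ or $\epsilon$ tends to zero.
The conclusion of that theorem is the last bound in~\eqref{eq:clean}, with an unspecified constant in place of $1/4$.

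\begin{remark}
For fixed $\epsilon$, the exponent $\epsilon^2\alpha n_c/4$ has the best possible order.
Take $\Lambda_e=\alpha$ on all core pairs.
Vertices $1$ and $2$ are both isolated in $A$ with probability $(1-\alpha)^{2n_c-3}\geq\exp\{-3\alpha n_c\}$.
When this happens, exchanging their images never changes the score, so the maximizer is not unique.
\end{remark}

Centering by the true means removes the need for the correlations to exceed $1/2$, and the same method applies.

\begin{theorem}\label{thm:oracle}
Let $\alpha\in(0,1/2]$ and $\rho\in(0,1]$, and let $(A,B)\sim\CER(\Lambda,R)$ with $R_e\geq\rho$ and $\Lambda_e\in[\alpha,1-\alpha]$ for every core pair $e$.
Under oracle padding,
\[
\Pr[P^*\neq I]\leq 2nn_c\exp\{-\rho^2\alpha(1-\alpha)(n_c-2)/64\}.
\]
\end{theorem}

\noindent
When $\log n=o(\rho^2\alpha(1-\alpha)n_c)$, the right side is eventually at most $2\exp\{-\rho^2\alpha(1-\alpha)n_c/128\}$, which implies the bound in~\cite[Theorem~5]{sppl}.
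The printed statement of that theorem names the centered scheme and has no growth condition.
Its proof, however, concerns the oracle scheme and reuses the union bound for the centered one, which needs such a condition.
The condition cannot simply be dropped: if every $\Lambda_e$ is $1/2$ and $n$ is large enough in terms of $n_c$, then $B$ is very likely to contain an exact copy of $A$ disjoint from $[n_c]$.

\section{Discussion}

Both recovery guarantees come from one estimate, which compares the true image of a single template pair with a single wrong image.
Since the estimate is made separately for each pair, heterogeneous edge probabilities cause no extra work, and neither does the difference in order between the graphs.

The proof of Theorem~\ref{thm:center} also shows what each hypothesis is for.
The bound on $\Lambda$ ensures that the true and the wrong image differ with probability at least $\alpha$.
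The bound on $R$ ensures that, when they differ, the template sides with the true image with probability at least $1/2+\epsilon$.
For this it is enough that $(1-R_e)\max\{\Lambda_e,1-\Lambda_e\}\leq 1/2-\epsilon$ on core pairs.
For example, if $\Lambda_e=1/2$ on core pairs, then $R_e\geq2\epsilon$ suffices, whatever the edge probabilities are elsewhere.

We have not optimized the constants.
Like the theory in~\cite{sppl}, our results concern the global optimum and do not address the cost of computing it.

\clearpage
\appendix

\section{Auxiliary Results}

The first proposition is all that we need to handle dependence.

\begin{proposition}[A special case of~\cite{finner}]\label{prop:cs}
Let $W_1,\dotsc,W_N$ be independent random variables, each taking finitely many values.
Let $Y_1,\dotsc,Y_m$ be nonnegative functions of them, with each $W_j$ an argument of at most two of the $Y_i$.
Then
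\[
\Ex\prod_i\sqrt{Y_i}\leq\prod_i\sqrt{\Ex Y_i}.
\]
\end{proposition}

\begin{proof}
Let $\Ex_j$ average over $W_j$ with the other variables held fixed.
At most two factors involve $W_j$, so the Cauchy--Schwarz inequality gives $\Ex_j\prod_i\sqrt{Y_i}\leq\prod_i\sqrt{\Ex_jY_i}$.
(If only one factor involves $W_j$, pair it with the constant $1$.)
Averaging creates no new arguments, so the functions $\Ex_jY_i$ again satisfy the hypothesis.
Apply this step for $j=1,\dotsc,N$ in turn.
\end{proof}

The second reduces recovery, under either scheme, to a statement about one term.
For a core pair $e$ and any pair $f\neq e$, put
\[
X_{e,f}=\tfrac12\,\tA_e(\tB_e-\tB_f).
\]

\begin{proposition}\label{prop:one}
Let $z,\eta\in(0,1)$, and suppose that $\Ex z^{X_{e,f}}\leq1-\eta$ for every core pair $e$ and every pair $f\neq e$.
Then
\[
\Pr[P^*\neq I]\leq 2nn_c\exp\{-\eta(n_c-2)/4\}.
\]
\end{proposition}

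\begin{proof}
Fix an injection $\sigma$ that moves $k\geq1$ vertices, and let $M$ be the set of core pairs with $\sigma e\neq e$.
If $\sigma(u)\neq u$, then $\{u,v\}\in M$ for every $v\in[n_c]\setminus\{u,\sigma(u)\}$.
Each pair has two endpoints, so $|M|\geq k(n_c-2)/2$.

For $e\in M$ let $Y_e=z^{X_{e,\sigma e}}$, which is a function of the variables $W_e$ and $W_{\sigma e}$ of Definition~\ref{def:model}.
As $\sigma$ is injective on pairs, each $W_f$ is an argument of at most two of the $Y_e$.
If $S(\sigma)\geq S(\id)$, then $\sum_{e\in M}X_{e,\sigma e}\leq0$, and so $\prod_{e\in M}\sqrt{Y_e}\geq1$.
Markov's inequality and Proposition~\ref{prop:cs} give
\[
\Pr[S(\sigma)\geq S(\id)]\leq\Ex\prod_{e\in M}\sqrt{Y_e}
\leq(1-\eta)^{|M|/2}\leq\exp\{-\eta k(n_c-2)/4\}.
\]

An injection is determined by its moved vertices and their images, so at most $(nn_c)^k$ injections move $k$ vertices.
Hence $\Pr[P^*\neq I]\leq\sum_{k\geq1}x^k$, where $x=nn_c\exp\{-\eta(n_c-2)/4\}$.
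If $x\leq1/2$, the sum is at most $2x$.
If $x>1/2$, the claimed bound exceeds $1$.
\end{proof}

\section{Proofs of Main Results}\label{app:proof}

It remains to check the hypothesis of Proposition~\ref{prop:one}.
Fix a core pair $e$ and a pair $f\neq e$, and write $X=X_{e,f}$.
Recall that $B_f$ is independent of $(A_e,B_e)$.

\begin{proof}[Proof of Theorem~\ref{thm:center}]
By Definition~\ref{def:model}, each of the outcomes $(0,1)$ and $(1,0)$ for $(A_e,B_e)$ has probability $\Lambda_e-\Ex[A_eB_e]=(1-R_e)\Lambda_e(1-\Lambda_e)$.
Dividing by $\Lambda_e$ or by $1-\Lambda_e$ gives
\[
\Pr[A_e\neq B_e\mid B_e,B_f]\leq1-R_e\leq\tfrac12-\epsilon.
\]
If $B_e=B_f$, then $X=0$.
Otherwise $X=\tA_e\tB_e$, which is $1$ when $A_e=B_e$ and $-1$ when $A_e\neq B_e$.
Take $z=1-2\epsilon$.
Since $z<z^{-1}$,
\[
\Ex[z^X\mid B_e\neq B_f]\leq\left(\tfrac12+\epsilon\right)z+\left(\tfrac12-\epsilon\right)z^{-1}=1-2\epsilon^2.
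\]
Whatever the value of $B_f$, the variable $B_e$ differs from it with probability at least $\alpha$.
Therefore $\Ex z^X\leq1-2\epsilon^2\alpha$, and Proposition~\ref{prop:one} with $\eta=2\epsilon^2\alpha$ gives~\eqref{eq:main}.

Finally, $nn_c\exp\{\epsilon^2\alpha\}\leq n^3$, and $n^3\leq\exp\{\epsilon^2\alpha n_c/4\}$ when $\epsilon^2\alpha n_c\geq12\log n$.
This gives~\eqref{eq:clean}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Let $v=\Ex[\tA_e^2]=\Lambda_e(1-\Lambda_e)\geq\alpha(1-\alpha)$.
Since $\Ex[\tA_e\tB_f]=0$, we have $\Ex X=R_ev/2\geq\rho v/2$.
Also $|X|\leq|\tA_e|\leq1$, so $\Ex[X^2]\leq v$.
Take $z=\exp\{-\rho/4\}$.
The inequality $\exp\{y\}\leq1+y+y^2$ for $|y|\leq1$ gives
\[
\Ex z^X\leq1-\frac{\rho^2v}{8}+\frac{\rho^2v}{16}\leq1-\frac{\rho^2\alpha(1-\alpha)}{16}.
\]
Proposition~\ref{prop:one} with $\eta=\rho^2\alpha(1-\alpha)/16$ completes the proof.
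\end{proof}

\end{document}
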